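# Linear Programming with Two Variables per Inequality in Logarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems of $m$ weak linear inequalities in $n$ real variables, with at most two variables in each inequality, are considered under unit-cost arithmetic. Lueker, Megiddo and Ramachandran decided their feasibility in $O((\log m+\log^2 n)\log^2 n)$ time on a concurrent-read-exclusive-write PRAM with $mn^{O(\log n)}$ processors. We reduce the time to $O(\log m+\log^2 n)$ in the same model, again with $mn^{O(\log n)}$ processors. With concurrent writes and $m^{O(1)}n^{O(\log n)}$ processors the time is $O(\log n)$, which is optimal for any number of processors that use arithmetic and comparisons. The same bounds hold for finding a solution and for optimizing an objective with at most two nonzero coefficients. Sequentially, all three problems can be solved while storing only $O(\log n)$ numbers and $O(\log m+\log^2 n)$ further bits. For rational input of length $L$, a Turing machine solves them in $O((\log L+\log^2 n)\log n)$ space. If a tree decomposition of bounded width is given, exclusive writes suffice for the optimal time $O(\log m+\log n)$, with $mn^{O(1)}$ processors.

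## 1. Introduction

Linear programming is hard for P [8], so very fast parallel algorithms can be expected only for special cases. A much studied case is that in which no inequality involves more than two variables. Megiddo [17] gave a strongly polynomial feasibility test for it. Faster ones were found by Cohen and Megiddo [6], Hochbaum and Naor [12] and Karczmarz [13]. These do not run in poly-log time or space.

Lueker, Megiddo and Ramachandran [16] showed that poly-log time is possible with a quasi-polynomial number of processors. They parallelized an algorithm of Nelson [18] and obtained time $O((\log m+\log^2 n)\log^2 n)$ on a concurrent-read-exclusive-write (CREW) PRAM with $mn^{O(\log n)}$ processors. From this they derived a sequential space bound of $O((\log m+\log^2 n)^2\log^2 n)$, charging unit space per number. To our knowledge these bounds have not been improved since. In this paper we improve both.

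We use the following model. A memory cell holds either a real *number* or an integer *index* whose length is of the order of an address. Arithmetic operations and comparisons take unit time, and there is no operation that rounds a number to an index. All processors start together. On the concurrent-read-concurrent-write (CRCW) PRAM, processors that write to one cell at the same time must write the same value. All algorithms are deterministic.

Let $S$ be a system of $m\ge2$ weak inequalities in $n\ge2$ variables, with at most two variables in each. As in [16], three problems are considered:

(i) **Deciding feasibility.** Report whether $S$ has a solution.

(ii) **Solving inequalities.** Produce a solution if there is one.

(iii) **Optimization.** Given a linear objective with at most two nonzero coefficients, produce a solution that maximizes it, or report infeasibility or unboundedness.

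**Theorem 1.1.** *Each of the three problems can be solved*

*(a) in $O(\log m+\log^2 n)$ time on a CREW PRAM with $mn^{O(\log n)}$ processors;*

*(b) in $O(\log n)$ time on a CRCW PRAM with $m^{O(1)}n^{O(\log n)}$ processors;*

*(c) sequentially, with a work space of $O(\log n)$ numbers and $O(\log m+\log^2 n)$ further bits;*

*(d) for rational input of binary length $L\ge m,n$, by a Turing machine with $O((\log L+\log^2 n)\log n)$ work space.*

When $m$ is polynomial in $n$, the time thus drops from $O(\log^4 n)$ to $O(\log^2 n)$, or to $O(\log n)$ with concurrent writes. The space, with numbers at unit cost, drops from $O(\log^6 n)$ to $O(\log^2 n)$. For arbitrary $m$, using (b) if $\log m\le\log^2 n$ and (a) otherwise gives CRCW time $O(\log m+\log n)$ with $mn^{O(\log n)}$ processors. Optimization, which in [16] requires a parametric search on top of the feasibility test, here costs no more than feasibility.

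Two standard arguments show how much room is left in the time bounds. The first is a degree argument of the kind used by Kung [15].

**Proposition 1.2.** *In the model above, with any finite number of processors, deciding feasibility takes at least $\log_2 n$ steps on a CRCW PRAM, already for $m=2n+2$. On a CREW PRAM it also takes $\Omega(\log m)$ steps.*

*Proof:* Write the equations
$$x_1=a_1,\qquad x_i=a_ix_{i-1}\quad(2\le i\le n),\qquad x_n=b$$
as $2n+2$ inequalities. Choose $a_1,\dots,a_n$ algebraically independent over the field generated by the constants of the program. Let $b=a_1\cdots a_n$, so that the system is feasible.

Suppose the algorithm stops after $T$ steps, where $2^T<n$. Regard a comparison as a subtraction followed by a sign test. A step at most doubles degrees, so every tested number is a quotient of polynomials in $a_1,\dots,a_n,b$ of degree at most $2^T$, whose denominator is nonzero at the input. A numerator that vanishes at the input is divisible by $b-a_1\cdots a_n$. Having degree less than $n$, it is the zero polynomial. Hence a sufficiently small change in $b$ alters the outcome of no test. But it makes the system infeasible, a contradiction.

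For the second claim, let $b_1,\dots,b_{m-1}$ be bits. The system $x\ge0$, $x\le-b_i$ is infeasible exactly when their OR is 1. Computing the OR takes $\Omega(\log m)$ steps on any CREW PRAM [7]. ∎

So the time in (b) is optimal, and the time in (a) is optimal when $\log m=\Omega(\log^2 n)$. For smaller $m$, note that directed reachability is a special case. The system consisting of $x_s\ge1$, $x_t\le0$ and $x_u\le x_v$ for each arc $(u,v)$ is infeasible exactly when $t$ is reachable from $s$. We know of no $o(\log^2 n)$-time CREW algorithm with quasi-polynomially many processors even for this case.

Our processor bound remains quasi-polynomial, and we do not place the general problem in NC. Like [16, 18], we combine paths by repeated squaring and list the pieces of the resulting piecewise linear functions. Foschini, Hershberger and Suri [10], building on Carstensen [5], showed that such functions can have $n^{\Omega(\log n)}$ pieces.

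The saving comes from the way the pieces are stored. In [16], each of $O(\log^2 n)$ phases takes time logarithmic in the number of pieces. We never remove a redundant piece, so all array sizes are known in advance and nothing has to be counted or compacted. The only global operation left is a search with a unique answer, and extra processors speed this up without write conflicts. For (b) we also give up the left-to-right order of the pieces, and store each piece at an address that records the origin of its left endpoint. A whole squaring then takes constant time.

## 2. Preliminaries

We first pass to a monotone system, by the reduction of [9, 11]. Let $V=\{x_1,-x_1,\dots,x_n,-x_n\}$ be the set of *literals*. We write $\bar u$ for $-u$, and $u(x)$ for the value of the literal $u$ at a point $x$.

An inequality of $S$ that contains a variable can be written as $\alpha u+\beta v\le\gamma$, with $u,v\in V$ and $\alpha,\beta>0$. If it contains only one variable we take $u=v$ and $\alpha=\beta$. We replace it by
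$$y_u\le(\gamma+\beta y_{\bar v})/\alpha,\qquad y_v\le(\gamma+\alpha y_{\bar u})/\beta. \tag{1}$$
Let $P\subseteq\mathbb R^V$ be the set of vectors $y$ that satisfy all these pairs.

By a *line* we mean a map $\ell(t)=\sigma t+\kappa$ with slope $\sigma>0$, extended by $\ell(\pm\infty)=\pm\infty$. Each inequality in (1) has the form $y_a\le\ell(y_b)$. We regard it as an arc from $a$ to $b$ carrying the line $\ell$. This gives a directed multigraph on $V$ with at most $2m$ arcs.

**Lemma 2.1.** *Suppose $S$ is feasible.*

*(a) If $x$ solves $S$, then the vector $y_u=u(x)$ lies in $P$. If $y\in P$, then the point $x$ given by $u(x)=\frac12(y_u-y_{\bar u})$ solves $S$.*

*(b) If $y\in P$, then the vector $y'_u=-y_{\bar u}$ lies in $P$.*

*(c) $P$ is closed under coordinatewise minimum and maximum.*

*Proof:* The first part of (a) is immediate. For the second, clear the denominators in (1) and add the two inequalities. The substitution in (b) interchanges the two inequalities in (1). Part (c) holds because lines are increasing. ∎

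The line of a walk whose successive arcs carry $\ell_1,\dots,\ell_k$ is $\ell_1\circ\cdots\circ\ell_k$. The line of an empty walk is the identity. If $\ell$ is the line of a walk from $a$ to $b$, then $y_a\le\ell(y_b)$ for all $y\in P$. A walk is *elementary* if it repeats no vertex, except that its two ends may coincide.

The *envelope* of a finite set of lines is their pointwise minimum. It is identically $+\infty$ if the set is empty, and otherwise it is an increasing piecewise linear bijection of $\mathbb R$.

**Definition 2.2.** A *summary* of $S$ gives, for each ordered pair $a,b\in V$, a finite list $\mathcal L_{ab}$ of lines of walks from $a$ to $b$. The envelope $F_{ab}$ of this list must satisfy $F_{ab}\le\ell$ whenever $\ell$ is the line of an elementary walk from $a$ to $b$.

In particular $F_{aa}(t)\le t$. Given a summary, define
$$h_a=\min\Bigl\{\frac{\kappa}{1-\sigma}\ :\ (\sigma t+\kappa)\in\mathcal L_{aa},\ \sigma<1\Bigr\},\qquad U_a=\min_{b\in V}F_{ab}(h_b), \tag{2}$$
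where an empty minimum is $+\infty$. Every $y\in P$ satisfies $y_a\le h_a$. For $z\in(-\infty,+\infty]^V$ define
$$z^*_a=\min_{b\in V}F_{ab}\bigl(\min(z_b,h_b)\bigr). \tag{3}$$

The next lemma is a variant of the characterizations of Shostak [21] and Aspvall and Shiloach [2]. We prove it in the form we need.

**Lemma 2.3.** *If $P_z=\{y\in P: y\le z\}$ is nonempty, then the supremum of $y_a$ over $P_z$ is $z_a^*$. It is attained if it is finite.*

*Proof:* Every $y\in P_z$ satisfies $y_a\le z^*_a$, which settles the case of an infinite supremum. Otherwise the supremum is attained at some $y$, since $P_z$ is a polyhedron. Call an arc *tight* if its inequality holds with equality at $y$. Let $R$ be the set of vertices reachable from $a$ along tight arcs.

If some $b\in R$ has $y_b=\min(z_b,h_b)$, let $\ell$ be the line of a tight simple path from $a$ to $b$. Then $y_a=\ell(y_b)\ge F_{ab}(y_b)\ge z_a^*$, and we are done. So assume that $y_b<\min(z_b,h_b)$ for all $b\in R$.

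We claim that no tight elementary closed walk at a vertex $b\in R$ has slope less than 1. Such a walk would give $F_{bb}(y_b)=y_b$, and $F_{bb}(t)<t$ for $t>y_b$. The line of $\mathcal L_{bb}$ that agrees with $F_{bb}$ just to the right of $y_b$ would then fix $y_b$ and have slope less than 1. This gives $h_b\le y_b$, contrary to the assumption.

It follows that deleting cycles from a tight walk starting at $a$ never increases its slope. Hence, for each $b\in R$, there is a least slope $\mu_b>0$ of a tight walk from $a$ to $b$. Put $\delta_b=1/\mu_b$ on $R$ and $\delta_b=0$ elsewhere.

Consider a tight arc from $b$ to $c$ with slope $\sigma$. If $b\in R$ then $\mu_c\le\sigma\mu_b$, and so $\delta_b\le\sigma\delta_c$. If $b\notin R$ the last inequality is trivial. Therefore $y+\varepsilon\delta\in P_z$ for small $\varepsilon>0$. Since $\delta_a>0$, this contradicts the choice of $y$. ∎

**Corollary 2.4.** *Suppose $S$ is feasible and $z_a\ge-U_{\bar a}$ for all $a$. Then some $y\in P$ has $y_a=z_a^*$ for every $a$ for which $z_a^*$ is finite.*

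*Proof:* By Lemma 2.3 with all bounds infinite, the supremum of $y_a$ over $P$ is $U_a$. By Lemma 2.1(b) the infimum is $-U_{\bar a}$, and it is attained if finite. So for each $a$ some member of $P$ has $y_a\le z_a$. The coordinatewise minimum of these vectors lies in $P_z$.

Now Lemma 2.3 gives, for each $a$ with $z_a^*$ finite, a member of $P_z$ with $y_a=z_a^*$. Take the coordinatewise maximum of these, or any member of $P_z$ if there is no such $a$. ∎

## 3. Operations on envelopes

We need two operations. The *minimum* of several envelopes is the envelope of the union of their sets of lines. The *composition* $f\circ g$ is the envelope of all lines $\ell'\circ\ell$, with $\ell'$ in the set of $f$ and $\ell$ in the set of $g$. Since lines are increasing, this agrees with the composition of functions. We implement the operations twice, first with exclusive writes and then with concurrent writes.

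An *ordered table* of length $N$ for an envelope $f$ consists of keys
$$-\infty=p_1\le p_2\le\cdots\le p_N<+\infty$$
and lines $\ell_1,\dots,\ell_N$ from the set of $f$, such that $f=\ell_i$ on $[p_i,p_{i+1}]$. Here $p_{N+1}=+\infty$. Keys and lines may repeat, so a table can be lengthened by duplicating entries. The envelope $+\infty$ is marked by a flag, and operations involving it are trivial.

**Lemma 3.1.** *Let $k\ge2$. From ordered tables of length $N$ for $f$ and $g$, ordered tables of length $4N$ for $f\circ g$ and $\min(f,g)$ can be computed in $O(1+\log N/\log k)$ time by $O(kN)$ CREW processors.*

*Proof:* Within this time, $k$ processors can count the entries of a sorted array of length $N$ that are less than, or at most, a given value [14]. They divide the range of possible answers into $k$ blocks, and each processor tests the two ends of one block. Exactly one of them finds that its block contains the answer, and only that one writes. The search continues in this block.

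Let $(s_i)$ and $(q_j)$ be two key sequences of length $N$. Give each key $k$ processors. Move $s_i$ to position $i+|\{j:q_j<s_i\}|$, and move $q_j$ to position $j+|\{i:s_i\le q_j\}|$. This produces the merged sequence $r_1\le\cdots\le r_{2N}$ without write conflicts. Put $r_{2N+1}=+\infty$. For each $\nu$, two more searches find the last $i$ with $s_i\le r_\nu$ and the last $j$ with $q_j\le r_\nu$. Since $s_{i+1}$ and $q_{j+1}$ exceed $r_\nu$, they occur later in the merged sequence. Thus
$$[r_\nu,r_{\nu+1}]\subseteq[s_i,s_{i+1}]\cap[q_j,q_{j+1}]. \tag{4}$$

Now let $(p_i,\ell_i)$ be the table of $g$ and $(q_j,\ell'_j)$ the table of $f$.

For the composition, take $s_i=\ell_i(p_i)=g(p_i)$, which is a nondecreasing sequence. By (4), $f\circ g=\ell'_j\circ\ell_i$ on $[g^{-1}(r_\nu),g^{-1}(r_{\nu+1})]$, and $g^{-1}(r_\nu)=\ell_i^{-1}(r_\nu)$. Write this key and this line in both positions $2\nu-1$ and $2\nu$.

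For the minimum, take $s_i=p_i$. By (4), $\min(f,g)=\min(\ell_i,\ell'_j)$ on $[r_\nu,r_{\nu+1}]$. If the two lines have different slopes and meet at an interior point $\theta$ of this interval, write the keys $r_\nu$ and $\theta$ in positions $2\nu-1$ and $2\nu$, each with the line that is lower just to its right. Otherwise one of the lines gives the minimum on the whole interval. Write it in both positions, with key $r_\nu$. ∎

A *circuit* of depth $D$ and width $s$ has $D$ layers of at most $s$ gates each. A gate forms the minimum or the composition of two envelopes from the previous layer, or of two inputs if it is in the first layer. A gate $\min(f,f)$ serves to copy $f$. We assume the wiring is stored in memory.

**Proposition 3.2.** *Suppose the inputs of a circuit of depth $D\ge1$ and width $s$ are given by ordered tables of length $N$. Then ordered tables of length $4^DN$ for its outputs can be computed in $O(D+\log N)$ time by $O(s\,8^DN)$ CREW processors.*

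*Proof:* Apply Lemma 3.1 layer by layer with $k=2^D$. All tables in layer $i$ have length exactly $4^iN$. So each processor can compute its gate, its key and its part in a search from its own index in constant time. One layer takes time
$$O\Bigl(1+\frac{\log(4^DN)}{D}\Bigr)=O\Bigl(1+\frac{\log N}{D}\Bigr),$$
and there are $D$ layers. ∎

With concurrent writes we want the minimum of many envelopes in constant time. To place a key in the merge of many lists we would have to add its ranks in all of them, which takes too long. We therefore dispense with the order.

An *unordered table* of length $N$ for $f$ is an array of $N$ slots. Each slot is blank or holds a *piece* $(p,q,\ell)$, where $p<q$, the line $\ell$ belongs to the set of $f$, and $f=\ell$ on $[p,q)$. The intervals of the pieces must partition $[-\infty,+\infty)$. The exception is the envelope $+\infty$, for which all slots are blank.

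We use the fact that the minimum or maximum of $r$ values can be found in constant time by $r^2$ CRCW processors [20].

**Lemma 3.3.** *Suppose envelopes are given by unordered tables of length $N$. In constant time a CRCW PRAM can compute*

*(a) an unordered table of length $2N$ for $f\circ g$, using $O(N^2)$ processors;*

*(b) an unordered table of length $r^2N$ for $\min(f_1,\dots,f_r)$, using $(rN)^{O(1)}$ processors.*

*Every number in the result is obtained from a bounded number of given numbers by a bounded number of arithmetic operations.*

*Proof:* (a) The new table has one slot for each slot of the two old tables. Assign a processor to each pair consisting of a piece $(p,q,\ell)$ of $g$ and a piece $(p',q',\ell')$ of $f$. It forms
$$I=[p,q)\cap[\ell^{-1}(p'),\ell^{-1}(q')).$$
The nonempty intervals $I$ partition $[-\infty,+\infty)$, and $f\circ g=\ell'\circ\ell$ on $I$. If $I$ is nonempty and starts at $p$, the new piece goes to the slot of the piece of $g$. If it is nonempty and starts later, then it starts at $g^{-1}(p')$, and it goes to the slot of the piece of $f$. In either case the slot determines the left endpoint of $I$. Disjoint intervals have different left endpoints, so no slot receives two pieces.

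(b) Consider in parallel each piece of each $f_i$, and let $p$ be its left endpoint. For every $j$, find the piece of $f_j$ that contains $p$ by testing all its slots at once. Ignore $j$ if there is none, since then $f_j\equiv+\infty$. If for some $j<i$ the piece found also starts at $p$, do nothing more. Otherwise let $q$ be the least right endpoint of the pieces found, and let $\ell_j$ denote their lines.

The intervals $[p,q)$ obtained in this way are the cells of the common refinement of the given partitions, each obtained once. On such a cell, $f_j=\ell_j$.

It remains to subdivide the cell. Say that $j$ *beats* $j'$ at $t$ if $\ell_j<\ell_{j'}$ on some interval $(t,t')$ with $t'>t$, or if the two lines are identical and $j<j'$. At each $t$ exactly one index beats all the others, and its line attains the minimum at $t$.

If the slopes of $\ell_j$ and $\ell_{j'}$ differ and the lines meet at $\theta$, then $j$ beats $j'$ either exactly on $[\theta,+\infty)$ or exactly on $[-\infty,\theta)$. If the slopes are equal, it does so everywhere or nowhere. Hence the part of $[p,q)$ on which $j$ beats all the others is a half-open interval, whose ends are found by one maximum and one minimum of at most $r$ values. If this interval is nonempty, store it with $\ell_j$ in the slot indexed by $i$, the slot of the original piece, and $j$. There are $r^2N$ such slots.

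The last assertion of the lemma is clear from the two constructions. ∎

## 4. Deciding feasibility

Let $F^0_{ab}$ be the envelope of the arcs from $a$ to $b$, together with the identity if $a=b$. Define
$$F^{k+1}_{ab}=\min_{c\in V}\,F^k_{ac}\circ F^k_{cb}. \tag{5}$$
By induction, $F^k_{ab}$ is the envelope of the walks from $a$ to $b$ with at most $2^k$ arcs. Let $K=\lceil\log_2 2n\rceil$. An elementary walk has at most $2n$ arcs, so the lines in any tables for the envelopes $F^K_{ab}$ form a summary.

**Proposition 4.1.** *A summary can be computed within the bounds of Theorem 1.1(a), with lists of length $mn^{O(\log n)}$. A summary can also be computed within the bounds of Theorem 1.1(b), with lists of length $m^2n^{O(\log n)}$.*

*Proof:* Consider first the CREW PRAM. Each $F^0_{ab}$ is the envelope of at most $2m+1$ lines. Finding its pieces in order is dual to finding a planar convex hull, which takes $O(\log m)$ time with $O(m)$ CREW processors [1, 3]. We do this for all pairs and pad the tables to a common length $O(m)$.

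Replace each minimum in (5) by a balanced tree of binary minima. The result is a circuit of width $O(n^3)$ and depth $D=K(K+1)=O(\log^2 n)$. Its wiring can be written down in $O(\log n)$ time by $n^{O(1)}$ processors. Since $8^D=n^{O(\log n)}$, Proposition 3.2 gives the claim.

On the CRCW PRAM, a single line has an unordered table of length 1. To form $F^0_{ab}$, apply Lemma 3.3(b) with $r=2m+1$ to the arcs and the identity, using a blank table for each one that does not lead from $a$ to $b$. This gives a table of length $O(m^2)$ in constant time.

By Lemma 3.3, each application of (5) takes constant time and multiplies the length by $2(2n)^2$. After $K$ applications the length is $O(m^2(8n^2)^K)=m^2n^{O(\log n)}$. The number of processors is polynomial in this length. ∎

We decide feasibility by constructing a point that is a solution whenever a solution exists.

> **procedure** Solve($S$);
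> **begin**
> &emsp;compute a summary of $S$;
> &emsp;**for** all $a\in V$ **pardo** compute $h_a$ by (2);
> &emsp;**for** all $a\in V$ **pardo** compute $U_a$ by (2);
> &emsp;$B\leftarrow\max\bigl(0,\max_a(-U_a)\bigr)$;
> &emsp;**for** all $a\in V$ **pardo** $y_a\leftarrow\min_b F_{ab}(\min(B,h_b))$;
> &emsp;let $x$ be the point with $u(x)=\frac12(y_u-y_{\bar u})$ for all $u\in V$;
> &emsp;**if** $x$ satisfies $S$ **then return** $x$ **else return** "infeasible";
> **end**;

**Proposition 4.2.** *Solve returns a solution of $S$ if there is one, and "infeasible" otherwise. It can be implemented within the bounds of Theorem 1.1(a), and within those of Theorem 1.1(b).*

*Proof:* No $h_a$ or $U_a$ equals $-\infty$, so $B$ is finite. Since $F_{aa}(t)\le t$, every $y_a$ is finite. Thus $x$ is always defined. If $S$ is infeasible, the final test fails.

Suppose $S$ is feasible, and put $z_a=B$ for all $a$. Then $z_a\ge-U_{\bar a}$, and the computed vector $y$ is $z^*$. By Corollary 2.4 we have $y\in P$, and by Lemma 2.1(a) the point $x$ solves $S$.

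Let $E\ge m$ bound the lengths of the lists. A value of $F_{ab}$ is a minimum over $\mathcal L_{ab}$. So after the summary is known, the procedure has a constant number of stages, each taking $O(n)$ minima or maxima of $O(nE)$ values. This costs $O(\log(nE))$ time with $O(n^2E)$ CREW processors, or constant time with $(nE)^{O(1)}$ CRCW processors. Proposition 4.1 completes the proof. ∎

## 5. Optimization problems

A summary also describes the projection of the feasible set onto any set of variables. This lets us optimize without a parametric search.

**Proposition 5.1.** *Suppose $S$ is feasible. Let $X$ be a set of variables and $V_X$ the set of their literals. A point $\xi\in\mathbb R^X$ extends to a solution of $S$ if and only if*
$$a(\xi)\le U_a\quad\text{and}\quad a(\xi)\le F_{ab}(b(\xi))\qquad\text{for all }a,b\in V_X. \tag{6}$$

*Proof:* Necessity follows from Lemma 2.1(a), since every $y\in P$ satisfies $y_a\le U_a$ and $y_a\le F_{ab}(y_b)$.

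Conversely, assume (6). Put $z_a=a(\xi)$ for $a\in V_X$ and $z_a=+\infty$ otherwise. For $a\in V_X$ we have $z_a=-\bar a(\xi)\ge-U_{\bar a}$, so Corollary 2.4 applies. For the same $a$, (3) gives
$$z_a^*=\min\Bigl(U_a,\ \min_{b\in V_X}F_{ab}(z_b)\Bigr).$$
This is at least $z_a$ by (6), and at most $F_{aa}(z_a)\le z_a$. Hence some $y\in P$ has $y_a=a(\xi)$ for all $a\in V_X$. The solution obtained from $y$ by Lemma 2.1(a) extends $\xi$. ∎

Suppose now that $c_1x_1+c_2x_2$ is to be maximized. We may assume that $c_1\ne0$ and that Solve has found $S$ feasible. Let $E$ bound the lengths of the lists in the summary. We proceed as follows.

(i) Write (6) for $X=\{x_1,x_2\}$ as a system of $O(E)$ linear inequalities, one for each listed line and each finite $U_a$. Substitute $x_1=(\zeta-c_2x_2)/c_1$. This gives a feasible system $S'$ in the two variables $\zeta$ and $x_2$. The values of $\zeta$ at its solutions are exactly the values of the objective at the solutions of $S$.

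(ii) Compute a summary of $S'$, and write (6) for $S'$ with $X=\{\zeta\}$. This is a list of inequalities in $\zeta$ alone. If none of them is an upper bound, the objective is unbounded. Otherwise the least upper bound $\zeta^*$ in the list is the optimum value.

(iii) In the latter case, apply Solve to $S$ with the additional inequality $c_1x_1+c_2x_2\ge\zeta^*$.

Since $S'$ has only two variables, Proposition 4.1 shows that step (ii) takes $O(\log E)$ time with $O(E)$ CREW processors, or constant time with $E^{O(1)}$ CRCW processors. Step (i) costs no more, and step (iii) is covered by Proposition 4.2. This completes the proof of parts (a) and (b) of Theorem 1.1.

## 6. Sequential space

As usual, the input is read-only and the output is write-only. For part (c) of Theorem 1.1 we do not simulate a parallel machine. We evaluate (5) recursively in the manner of Savitch [19], one piece at a time.

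**Proposition 6.1.** *Each of the three problems can be solved with a work space of $O(\log n)$ numbers and $O(\log m+\log^2 n)$ further bits.*

*Proof:* For $p\in[-\infty,+\infty)$, call $(q,\ell)$ an *answer* for an envelope $f$ at $p$ if $q>p$, the line $\ell$ belongs to the set of $f$, and $f=\ell$ on $[p,q)$.

Answers $(q,\ell)$ for $f$ and $(q',\ell')$ for $g$, both at $p$, can be combined into an answer for $\min(f,g)$. Keep a line that is lowest just to the right of $p$. As the endpoint take the least of $q$, $q'$ and the crossing point of the two lines, the last only if the slopes differ and the point exceeds $p$.

We define a procedure Piece$(k,a,b,p)$ that returns an answer for $F^k_{ab}$ at $p$, or reports that $F^k_{ab}\equiv+\infty$. For $k=0$ it scans the input and combines the answers $(+\infty,\ell)$ for the lines that define $F^0_{ab}$. For $k>0$ it considers each $c\in V$ in turn and calls
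$$(q,\ell)\leftarrow\text{Piece}(k-1,c,b,p),\qquad(q',\ell')\leftarrow\text{Piece}(k-1,a,c,\ell(p)).$$
It skips $c$ if a call reports $+\infty$. Otherwise
$$\bigl(\min(q,\ell^{-1}(q')),\ \ell'\circ\ell\bigr)$$
is an answer for $F^{k-1}_{ac}\circ F^{k-1}_{cb}$ at $p$, and this is combined with the answer accumulated so far.

The recursion has $K+1$ levels, and each holds $O(1)$ numbers and $O(\log n)$ bits. Only the lowest level needs a pointer into the input.

Every finite endpoint returned at level $k$ is the crossing point of the lines of two walks that have different slopes, end at $b$, and have at most $2^k$ arcs. This follows by induction: if $\ell_1$ and $\ell_2$ cross at $q'$, then $\ell_1\circ\ell$ and $\ell_2\circ\ell$ cross at $\ell^{-1}(q')$. There are finitely many such points. So if we call Piece$(K,a,b,p)$ repeatedly, starting at $p=-\infty$ and replacing $p$ by the endpoint returned, we reach $+\infty$. The lines met on the way form the list $\mathcal L_{ab}$ of a summary.

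We can therefore scan any list of this summary within the stated space. The quantities $h_a$, $U_a$, $B$ and $y_a$ are minima and maxima over vertices and lists, nested to constant depth. We recompute each whenever it is needed. This implements Solve.

For optimization, the system $S'$ of Section 5 is not stored. The algorithm just described reads its input only by scanning it, and $S'$ can be scanned by scanning lists for $S$. Only a constant number of such scans are in progress at any time. ∎

Numbers may be polynomially long, so a Turing machine with poly-log space cannot store even one of them. For part (d) we return to unordered tables.

**Proposition 6.2.** *For rational input of binary length $L\ge m,n$, each of the three problems can be solved by a Turing machine in $O((\log L+\log^2 n)\log n)$ space.*

*Proof:* Represent numbers as fractions, not necessarily reduced. The CRCW algorithm has $O(\log n)$ stages. Each stage applies an operation of Lemma 3.3 to all the relevant tables, or is one of the steps of Sections 4 and 5 that evaluate short formulas and take minima or maxima.

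A stage multiplies the greatest length of a number by at most a constant. Hence all numbers have length $Ln^{O(1)}$. The data present after any stage can thus be written as a string of length at most $M=L^{O(1)}n^{O(\log n)}$.

Each stage, viewed as a map between such strings, is computable in $O(\log M)$ space. Indeed, the content of an output slot is found by a bounded number of nested loops over slots and vertices. Inside these loops we evaluate and compare rational expressions of bounded size in the entries. Addition, multiplication and comparison of integers take logarithmic space.

Compose the stages in the usual way, recomputing a symbol of an intermediate string whenever the next stage reads it. The total space is $O(\log n\log M)$, as claimed. ∎

This completes the proof of Theorem 1.1.

## 7. Bounded tree-width

The *constraint graph* of $S$ has the variables as its vertices, and joins two of them if they occur in a common inequality. For constraint graphs of bounded tree-width, with a decomposition given, [16] decides feasibility in $O(\log^2 n\log m)$ time with polynomially many processors. Applying Proposition 3.2 to a similar recursion gives the optimal time in the same CREW model.

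**Definition 7.1.** A *tree decomposition* of a graph assigns a set of vertices, called a *bag*, to each node of a tree. The two ends of every edge must share a bag, and the nodes whose bags contain any given vertex must form a nonempty subtree. The *width* is the largest size of a bag, minus one.

**Theorem 7.2.** *Fix $w\ge1$. Suppose we are given a rooted binary tree decomposition of the constraint graph, of width at most $w$ and with $O(n)$ nodes. Then each of the three problems can be solved in $O(\log m+\log n)$ time on a CREW PRAM with $mn^{O(\log^2(w+1))}$ processors. The constant in the time bound depends on $w$.*

*Proof:* Bodlaender and Hagerup [4] show that such a decomposition can be converted into a rooted binary one of depth $O(\log n)$ and width at most $3w+2$, in $O(\log n)$ time with $O(n)$ processors and exclusive writes. We do this, and replace each variable in a bag by its two literals. The result is a decomposition of the graph of Section 2 with bags $B_\tau$ of size at most $6w+6$. Let $V_\tau$ be the union of the bags in the subtree rooted at $\tau$.

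We define envelopes $F^\tau_{ab}$ for all $a,b\in V$, working up from the leaves. Let $H_{ab}$ initially be the minimum of $F^0_{ab}$ and the envelopes $F^{\tau'}_{ab}$ of the children $\tau'$ of $\tau$. Perform $\lceil\log_2(|B_\tau|+1)\rceil$ rounds of the simultaneous update
$$H_{ab}\leftarrow\min\Bigl(H_{ab},\ \min_{c\in B_\tau}H_{ac}\circ H_{cb}\Bigr),$$
and let $F^\tau_{ab}$ be the result. All of its lines are lines of walks from $a$ to $b$.

We claim that they include the line of every elementary walk from $a$ to $b$ inside $V_\tau$. Cut such a walk at those of its interior vertices that lie in $B_\tau$. This leaves at most $|B_\tau|+1$ elementary segments. A segment with at most one arc is accounted for by $F^0$.

The interior of any other segment lies in $V_\tau\setminus B_\tau$. A vertex of this set occurs only in bags of the subtree of a single child $\tau'$, so all its neighbors lie in $V_{\tau'}$. Following the segment, we see that all of it lies in one set $V_{\tau'}$. By induction it is accounted for by $F^{\tau'}$. Finally, $i$ rounds of the update join up to $2^i$ consecutive segments. This proves the claim, and so the tables at the root form a summary.

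Each level of the tree contributes $O(\log^2(w+1))$ layers of binary gates. The whole computation is thus a circuit of polynomial width and of depth $D=O(\log n\log^2(w+1))$. Its wiring is obtained from the tree in $O(\log n)$ time.

Compute tables for the $F^0_{ab}$ as in Proposition 4.1, and apply Proposition 3.2. This takes $O(D+\log m)$ time with $mn^{O(1)}8^D$ processors, and gives lists of length $O(4^Dm)$. The remaining steps of Sections 4 and 5 fit within the same bounds. For the last step of the optimization, add $x_1$ and $x_2$ to every bag, which raises the width by at most two. ∎

The constraint graphs in the proof of Proposition 1.2 are a path and a graph without edges. The time bound of Theorem 7.2 is therefore optimal already for $w=1$.

## 8. Directions for further work

With exclusive writes and quasi-polynomially many processors, the time for general systems with $m=n^{O(1)}$ lies between $\Omega(\log n)$ and $O(\log^2 n)$. Any improvement of the upper bound would carry over to directed reachability.

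For Turing machines a gap remains between this problem and reachability. Theorem 1.1(d) gives $O(\log^3 L)$ space, while Savitch's bound for reachability is $O(\log^2 L)$. The extra factor arises because each of the $O(\log n)$ stages holds addresses of $\Theta(\log^2 n)$ bits. We do not know whether it can be removed.

The question raised in [16], whether the general problem lies in NC, is not answered here. By the lower bound of [10], a positive answer would require an algorithm that does not list the envelopes.
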